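# Damped Projected SOR Solves Every Feasible Linear Complementarity Problem with a Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a projected SOR sweep followed by damping, with one damping factor for each variable. Let the matrix of a linear complementarity problem (LCP) be sufficient. If the relaxation factor is small and the damping factors are graded steeply enough, the iterates converge linearly to a solution for every feasible right-hand side and every starting point. They grow without bound if the problem is infeasible. The parameters depend on the matrix only. The path length and the sum of the residuals obey bounds that are uniform in the right-hand side and in the graded damping factors, and these bounds, required for every ordering of the variables, characterize sufficient matrices. A schedule of parameters depending only on the order of the matrix also gives convergence on all feasible sufficient problems. The constants can be exponentially large, and no polynomial complexity bound is claimed.

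## 1. INTRODUCTION

The *linear complementarity problem* LCP$(M,q)$ asks for $z\in R^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1}$$

It is *feasible* if the two inequalities have a common solution. The problem contains linear and convex quadratic programming, and in equilibrium models its matrix is often nonsymmetric.

*Direct methods* for (1) apply to a wide class of matrices. Following Cottle, Pang and Venkateswaran [6], $M$ is *column sufficient* if

$$y_i(My)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad y_i(My)_i=0\ \text{ for all } i.$$

It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. This class includes all P-matrices and all positive semidefinite matrices, symmetric or not. Problems with a sufficient matrix are processed by the principal pivoting method [4] and by the criss-cross method [8]. They are also the standard setting for interior point methods [11], [15]. These methods use pivots or linear solves, which tend to fill in a sparse matrix.

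*Iterative methods* of splitting type leave the matrix untouched, but their theory is narrower. Cryer [7], Mangasarian [16], and Luo and Tseng [14] treat symmetric matrices. Ahn [1], [2] removed symmetry by means of a componentwise contraction inequality, which covers M-matrices and matrices with a quasi-dominant positive diagonal. In [1] he contrasts the robustness of direct methods with the economy of iterative ones, and he closes by asking which further matrices meet his criterion when the parameters are well chosen. His criterion forces a unique solution, so it cannot reach the singular problems that direct methods handle.

Later work covers positive semidefinite matrices, for instance by the extragradient method [12] or by Tseng's splitting [19]. See [5] and the recent review [13] for the contraction theory. There are convergent iterations of other kinds for P- and $P_0$-matrices. They descend on a merit function using $M^T$ [9], project onto an affine set [3], or solve a sequence of regularized complementarity problems [22]. We know of no splitting method that has been shown to converge for all sufficient matrices.

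This paper gives such a method. It is Mangasarian's algorithm, in the form stated in [1], with the scalar damping factor replaced by a diagonal matrix. Theorem 1 proves convergence. Theorem 2 shows that the estimates of Theorem 1 characterize sufficient matrices. Theorem 3 removes the need to know anything about the matrix when choosing the parameters.

Stabilizing a process by ranking the speeds of its variables is an idea of Fisher and Fuller [10], extended to nonlinear systems by McFadden [17]. It relies on nonsingular principal submatrices, so that the fast variables have a unique equilibrium for each value of the slow ones. For a sufficient matrix this equilibrium may be missing, or may jump. Indeed, no choice of speeds stabilizes projected Jacobi or projected SOR on a $2\times2$ skew-symmetric problem (Section 5). We show that a sweep followed by damping restores a Lipschitz choice of equilibrium. The proof then ends, as Ahn's does, with a nonnegative comparison matrix of spectral radius less than one. Here that matrix acts on the total distances travelled by the variables.

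## 2. PRELIMINARIES

Write $M=L+D+U$, with $L$ strictly lower triangular, $D$ diagonal and $U$ strictly upper triangular. The vectors $x_+$ and $|x|$ are formed componentwise. The symbol $\|\cdot\|$ denotes the 1-norm and the matrix norm it induces, and $\|\cdot\|_2$ denotes the Euclidean and spectral norms. The solution set of (1) is $\mathrm{SOL}(q)$. A matrix is a P-matrix (a $P_0$-matrix) if all its principal minors are positive (nonnegative).

For $\kappa\ge0$ put $\phi(s)=s+4\kappa s_+$. This function is increasing, subadditive and positively homogeneous. The matrix $M$ belongs to the class $P_*(\kappa)$ of [11] if

$$\sum_i\phi\big(y_i(My)_i\big)\ge0\qquad\text{for all }y\in R^n. \tag{2}$$

We use the following published results.

**Lemma 1:**

(i) $M$ is sufficient if and only if $M\in P_*(\kappa)$ for some $\kappa$ (Väliaho [20]).

(ii) A feasible LCP with a sufficient matrix has a solution [6].

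(iii) $Q$ is a P-matrix if and only if no $y\ne0$ satisfies $y_i(Qy)_i\le0$ for all $i$. In that case LCP$(Q,r)$ has a unique solution. It is continuous and piecewise affine in $r$, with pieces $x_S=-(Q_{SS})^{-1}r_S$ and $x_i=0$ for $i\notin S$. If $Q$ is a $P_0$-matrix, then $Qu\ge0$ for some nonzero $u\ge0$. See [5].

(iv) There is a constant $h_0$, depending only on $M$, with the following property. For each solvable $q$ there is $\delta_0>0$ such that $\operatorname{dist}(x,\mathrm{SOL}(q))\le h_0\|r\|$ whenever $x\in\mathrm{SOL}(q+r)$ and $\|r\|\le\delta_0$ (Robinson [18]).

## 3. ITERATIVE ALGORITHM

Fix $\omega>0$. One projected SOR sweep from $z\in R^n$ produces the vector $x=x(z)$ given by

$$x_i=\Big[z_i-\omega\Big(q_i+\sum_{j<i}M_{ij}x_j+\sum_{j\ge i}M_{ij}z_j\Big)\Big]_+,\qquad i=1,\dots,n. \tag{3}$$

We call $v(z)=z-x(z)$ the *residual*. It is continuous in $z$. Let

$$N=\omega^{-1}I-D-U,$$

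and note that $N$ is upper triangular.

**Lemma 2:** We have $x=x(z)$ if and only if

$$x\ge0,\qquad w:=Mx+q-N(z-x)\ge0,\qquad x^Tw=0. \tag{4}$$

In particular, $v(z)=0$ if and only if $z$ solves (1).

*Proof:* Put $a=z-\omega(q+Lx+(D+U)z)$. The equation $x=a_+$ says that $x$ and $x-a$ are nonnegative and complementary. Moreover $x-a=\omega w$. ///

By (4), $x(z)$ solves LCP$(M,q-Nv(z))$. So for solvable $q$, Lemma 1(iv) gives

$$\operatorname{dist}(z,\mathrm{SOL}(q))\le(1+h_0\|N\|)\,\|v(z)\|\qquad\text{if }\|Nv(z)\|\le\delta_0. \tag{5}$$

**Algorithm 1:** Choose $\omega>0$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_i\le1$. Starting from $z^0\ge0$, set

$$z^{k+1}=(I-\Lambda)z^k+\Lambda\,x(z^k)=z^k-\Lambda v(z^k),\qquad k=0,1,\dots \tag{6}$$

A step makes one pass through the nonzero entries of $M$. We say that $\Lambda$ is *$\varepsilon$-graded*, where $0<\varepsilon\le1$, if

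$$\lambda_n\le\tfrac12,\qquad \lambda_i\le\varepsilon\lambda_{i+1}\quad(i<n).$$

Thus the variables that come first in the sweep move most slowly.

The iteration is Algorithm 1 of [1] with $E=I$, with $K=L\Lambda^{-1}$, and with $\Lambda$ in place of the scalar $\lambda$. It is also an unmodified projected SOR method (Algorithm 2 of [1]) for the LCP in $(x,z)$ with data

$$\begin{pmatrix}\omega^{-1}I+L&-N\\-I&I\end{pmatrix},\qquad\begin{pmatrix}q\\0\end{pmatrix}.$$

There the step sizes are $\operatorname{diag}(\omega I,\Lambda)$, and $K$ is the strictly lower triangular part of the enlarged matrix. The solutions of the enlarged problem are the pairs $(z,z)$ with $z\in\mathrm{SOL}(q)$.

## 4. CONVERGENCE PROPERTIES

Until the end of the proof of Theorem 1, we assume that $M\in P_*(\kappa)$ and

$$2\omega(1+4\kappa)\,\|D+U\|_2<1. \tag{7}$$

Then $N_{ii}>0$ for all $i$. Put $\mu=(2\omega)^{-1}-(1+4\kappa)\|D+U\|_2>0$. Subadditivity of $\phi$ gives

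$$\phi\big(-y_i(Ny)_i\big)\le-\omega^{-1}y_i^2+(1+4\kappa)\,|y_i|\,|((D+U)y)_i|.$$

Hence, for any weights $\theta_i\in[\frac12,1]$,

$$\sum_i\theta_i\,\phi\big(-y_i(Ny)_i\big)\le-\mu\|y\|_2^2. \tag{8}$$

The first lemma says that a variable moves toward its equilibrium unless its residual is dominated by those of the faster variables.

**Lemma 3:** There is a constant $c_1$, depending only on $M$ and $\omega$, with the following property. Let $1\le m\le n$. Suppose that $z_i=z_i'$ for $i<m$, that $v_i(z')=0$ for $i\ge m$, and that

$$(z_m-z_m')\,v_m(z)\le\tfrac12v_m(z)^2.$$

Then $|v_m(z)|\le c_1\sum_{j>m}|v_j(z)|$.

*Proof:* Let $a$, $g$, $h$ be the differences between the values of $x$, $w$, $v$ at $z$ and at $z'$. By (4) and the hypotheses,

$$\begin{gathered}Ma=g+Nh,\qquad a_ig_i\le0\ \text{ for all }i,\\ a_i=-h_i\ \ (i<m),\qquad h_m\big(a_m+\tfrac12h_m\big)\le0.\end{gathered} \tag{9}$$

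Also $h_j=v_j(z)$ for $j\ge m$. The system (9) does not involve $q$.

Consider any solution of (9) with $h_j=0$ for all $j>m$. We claim that $h=0$. Since $N$ is upper triangular, $(Nh)_i=0$ for $i>m$, and $(Nh)_m=N_{mm}h_m$. Therefore

$$a_i(Ma)_i\le a_i(Nh)_i\le-\theta_ih_i(Nh)_i\qquad\text{for all }i,$$

where $\theta_m=\frac12$ and the other $\theta_i$ equal 1. Now (2) and (8) give $0\le-\mu\|h\|_2^2$, which proves the claim.

Next divide the solutions of (9) according to the signs of all $a_i$, $g_i$, $h_i$ and of $a_m+\frac12h_m$. This writes the solution set as a finite union of pointed polyhedral cones. On each cone, $|h_m|$ and $\sum_{j>m}|h_j|$ are nonnegative linear forms. By the claim, the first vanishes on every extreme ray on which the second vanishes. Take for $c_1$ the largest ratio of the first form to the second over the remaining extreme rays and over all $m$, or zero if no ray remains. ///

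The second lemma supplies the equilibria. The estimate in its proof is related to the bounds on inverses of regularized $P_*$-matrices used for interior point methods [11], [15].

**Lemma 4:** There is a constant $c_2$, depending only on $M$ and $\omega$, with the following property. For every $q$, every $z^*\in\mathrm{SOL}(q)$ and every $m$, there is a map $\zeta^m:R^{m-1}\to R^n$ such that

(i) $\zeta_i^m(p)=p_i$ for $i<m$, and $v_i(\zeta^m(p))=0$ for $i\ge m$;

(ii) $\zeta^m(z_1^*,\dots,z_{m-1}^*)=z^*$;

(iii) $|\zeta_m^m(p)-\zeta_m^m(p')|\le c_2\|p-p'\|$.

*Proof:* For $m=1$ take $\zeta^1=z^*$. Otherwise let $P$ be the projection onto the first $m-1$ coordinates, let $P'=I-P$, and regard $p$ as a vector in the range of $P$. Triangularity gives $NP=PNP$. For $\delta>0$ put

$$Q_\delta=M+NP+\delta P'.$$

Suppose that $f=Pf$ and that $y_i(Q_\delta y)_i\le y_if_i$ for all $i$. Then

$$y_i(My)_i\le(Py)_if_i-(Py)_i(NPy)_i-\delta(P'y)_i^2.$$

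Apply $\phi$, sum over $i$, and use (2) and (8). We obtain

$$\mu\|Py\|_2^2+\delta\|P'y\|_2^2\le(1+4\kappa)\,\|Py\|_2\,\|f\|_2. \tag{10}$$

Taking $f=0$ shows that $Q_\delta$ is a P-matrix.

Now fix an index set $S$, and let $y$ be $((Q_\delta)_{SS})^{-1}f_S$, extended by zeros. Then (10) applies, and it gives $\|Py\|_2=O(1)$ and $\|P'y\|_2=O(\delta^{-1/2})$ as $\delta\to0$. Each column of $NP$ is an admissible $f$. So the entries of

$$J_S(\delta)=((Q_\delta)_{SS})^{-1}(NP)_{S\,\cdot}$$

are $O(\delta^{-1/2})$. These entries are rational functions of $\delta$, and a pole at zero would have order at least one. Hence they have finite limits as $\delta\to0$. Let $c_2$ be the largest modulus of these limits, over all $S$ and $m$.

Let $\xi^\delta(p)$ be the unique solution of

$$\mathrm{LCP}(Q_\delta,\ q-Np-\delta P'z^*).$$

Substitution shows that $\xi^\delta(Pz^*)=z^*$. The map $\xi^\delta$ is continuous and piecewise affine, and its Jacobians are among the matrices $J_S(\delta)$, padded with zero rows. So each coordinate of $\xi^\delta$ has Lipschitz constant at most $c_2+o(1)$.

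By the Arzelà–Ascoli theorem, $\xi^\delta$ converges locally uniformly to a map $\xi$ along some sequence $\delta\to0$. The coordinates of $\xi$ are $c_2$-Lipschitz, and $\xi(Pz^*)=z^*$. Passing to the limit in the complementarity conditions shows that

$$\xi(p)\qquad\text{and}\qquad M\xi(p)+q-N(p-P\xi(p))$$

are nonnegative and complementary.

Put $\zeta^m(p)=p+P'\xi(p)$. Then $\zeta^m(p)-\xi(p)=p-P\xi(p)$, so Lemma 2 gives $x(\zeta^m(p))=\xi(p)$. Thus $v(\zeta^m(p))=p-P\xi(p)$, which vanishes in the coordinates $i\ge m$. Properties (i)–(iii) follow. ///

We can now state the recursive inequality on which convergence rests. Put $c=\max\{1,2c_1,c_2\}$, and define the nonnegative matrix $G$ by

$$G_{mm}=0,\qquad G_{mj}=c\min\{1,\lambda_m/\lambda_j\}\quad(j\ne m).$$

Given $z^*\in\mathrm{SOL}(q)$, define the vector $\psi(z)\ge0$ by

$$\psi_m(z)=|z_m-\zeta_m^m(z_1,\dots,z_{m-1})|.$$

**Lemma 5:** If $\lambda_1\le\dots\le\lambda_n\le\frac12$, then $\psi(z)\le(I+G)|z-z^*|$ for all $z$, and the iterates (6) satisfy

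$$(I-G)\,|z^{k+1}-z^k|\le\psi(z^k)-\psi(z^{k+1}). \tag{11}$$

*Proof:* The first statement follows from Lemma 4(ii) and (iii).

For (11), fix $m$ and write

$$v=v(z^k),\qquad z'=\zeta^m(z_1^k,\dots,z_{m-1}^k),\qquad s=z_m^k-z_m'.$$

If $sv_m>\frac12v_m^2$, then $s$ and $v_m$ have the same sign and $|s|>\lambda_m|v_m|$. In this case $|s-\lambda_mv_m|=|s|-\lambda_m|v_m|$. Otherwise Lemma 3 applies to $z^k$ and $z'$, and we use $|s-\lambda_mv_m|\le|s|+\lambda_m|v_m|$. In both cases

$$|s-\lambda_mv_m|\le|s|-\lambda_m|v_m|+2c_1\lambda_m\sum_{j>m}|v_j|.$$

By Lemma 4(iii),

$$\psi_m(z^{k+1})\le|s-\lambda_mv_m|+c_2\sum_{j<m}\lambda_j|v_j|.$$

Since $|s|=\psi_m(z^k)$ and $\lambda_j|v_j|=|z_j^{k+1}-z_j^k|$, these two inequalities give row $m$ of (11). ///

**Theorem 1:** Let $M$ be sufficient, say $M\in P_*(\kappa)$, and let $\omega$ satisfy (7). There are $\varepsilon>0$ and $C$, depending only on $M$ and $\omega$, such that the following holds for every $\varepsilon$-graded $\Lambda$, every $q$ and every $z^0\ge0$.

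(i) If (1) is feasible, the iterates of Algorithm 1 converge to a solution $z^\infty$. For every $z^*\in\mathrm{SOL}(q)$,

$$\sum_{k\ge0}\|z^{k+1}-z^k\|\le C\,\|z^0-z^*\|, \tag{12}$$

$$\sum_{k\ge0}\|v(z^k)\|\le C\,\|\Lambda^{-1}(z^0-z^*)\|. \tag{13}$$

Moreover $\|z^k-z^\infty\|=O(\gamma^k)$, where $\gamma<1$ depends only on $M$, $\omega$ and $\Lambda$. The implied constant may depend on $q$ and $z^0$.

(ii) If (1) is infeasible, then $\liminf_k\|z^k\|/k>0$.

No uniqueness, boundedness of the solution set, or nondegeneracy is assumed. The theorem also yields a finite test for infeasibility. By Cramer's rule, a solvable problem has a solution of norm at most $c_M\|q\|$, where $c_M$ depends only on $M$. So (1) is infeasible exactly when some iterate satisfies $\|z^k-z^0\|>C(\|z^0\|+c_M\|q\|)$.

*Proof of Theorem 1:* Put

$$\beta=1+4c,\qquad\varepsilon=\beta^{-2},\qquad C=3n\beta^{n-1},$$

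and let $b$ be the vector with $b_m=\beta^m$. If $\Lambda$ is $\varepsilon$-graded, then

$$(Gb)_m\le c\beta^m\Big(\sum_{j<m}\beta^{j-m}+\sum_{j>m}(\varepsilon\beta)^{j-m}\Big)\le\frac{2c}{\beta-1}\,\beta^m=\tfrac12b_m.$$

Hence $\rho(G)\le\frac12$ and $(I-G)^{-1}\ge0$. The nonnegative matrix

$$H=(I-G)^{-1}(I+G)$$

satisfies $Hb\le3b$, so its entries are at most $3\beta^{n-1}$. The definition of $G$ gives $\Lambda^{-1}G\Lambda=G^T$, and therefore $\Lambda^{-1}H\Lambda=H^T$.

Suppose that (1) is feasible. A solution $z^*$ exists by Lemma 1(ii). Sum (11) over a finite range of $k$, discard the final term $-\psi\le0$, and multiply by $(I-G)^{-1}$. Letting the range grow, we get

$$\sum_{k\ge0}|z^{k+1}-z^k|\le H\,|z^0-z^*|.$$

This proves (12). Multiplying by $\Lambda^{-1}$ gives

$$\sum_{k\ge0}|v(z^k)|\le H^T\Lambda^{-1}|z^0-z^*|,$$

which proves (13). Thus $z^k$ converges and $v(z^k)\to0$. The limit solves (1) by Lemma 2.

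For the rate, let $R_k=\sum_{l\ge k}\|v(z^l)\|$. Apply (13) from the starting point $z^k$, with $z^*$ a nearest solution, and then apply (5). For all large $k$,

$$R_k\le C\lambda_1^{-1}(1+h_0\|N\|)\,(R_k-R_{k+1}).$$

So $R_{k+1}\le\gamma R_k$ with $\gamma=1-\lambda_1/(C(1+h_0\|N\|))$. Finally, $\|z^k-z^\infty\|\le R_k$.

Suppose instead that (1) is infeasible. By Farkas' lemma there is $u\ge0$ with $M^Tu\le0$ and $q^Tu<0$. From (4) we get $0\le u^Tw\le u^Tq-u^TNv(z^k)$. Hence

$$u^TN\Lambda^{-1}(z^{k+1}-z^k)\ge-u^Tq>0\qquad\text{for all }k,$$

which proves (ii). ///

We turn to the converse, for which $M$ is an arbitrary real square matrix. Say that $M$ *admits* (12) if there are $\varepsilon\in(0,1]$, $C$, and $\omega>0$ with $\omega M_{ii}<1$ for all $i$, such that (12) holds for all $\varepsilon$-graded $\Lambda$, all $q$, all $z^*\in\mathrm{SOL}(q)$ and all $z^0\ge0$. The meaning of *admits* (13) is the same. A *reordering* of $M$ is a simultaneous permutation of its rows and columns.

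**Theorem 2:** If every reordering of $M$ admits (12), then $M$ is row sufficient. If every reordering admits (13), then $M$ is column sufficient. Consequently, $M$ is sufficient if and only if every reordering admits both estimates.

The proof uses the following criterion, which is in the spirit of those in [21].

**Lemma 6:** Let $M$ be a $P_0$-matrix. Suppose that for all $T\subseteq S$, if $\ker(M_{SS})^T$ contains a nonzero vector supported in $T$, then so does $\ker M_{SS}$. Then $M$ is column sufficient.

*Proof:* If not, there is a vector $y$ with all $y_i(My)_i\le0$ and with $y_j(My)_j<0$ for some $j$. Choose one whose support $S$ is minimal. The hypotheses are unchanged when we reverse the signs of a row and of the corresponding column, so we may assume $y_S>0$. With $A=M_{SS}$, we have $Ay_S\le0$ and $(Ay_S)_j<0$.

By Lemma 1(iii) there is a nonzero $u\ge0$ with $A^Tu\ge0$. The number $u^TAy_S$ is then both nonnegative and nonpositive. This forces $A^Tu=0$ and $u_j=0$.

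By hypothesis, $Ad=0$ for some $d\ne0$ with $d_j=0$. Subtract from $y_S$ a multiple of $d$, chosen so that the result is nonnegative and has a zero entry. This changes neither $Ay_S$ nor $y_j$, and so contradicts the minimality of $S$. ///

*Proof of Theorem 2:* Fix $T\subseteq S$, and reorder the variables so that those in $T$ come last. Put $A=M_{SS}$. Let $z^*$ be the indicator vector of $S$, and choose $q$ so that $Mz^*+q$ is the indicator vector of the complement of $S$. Below, $N$ and $\Lambda$ denote their principal submatrices on $S$.

Let $z=z^*+e$, with $e$ small and supported in $S$. By continuity, (4) holds with $x_i>0$ for $i\in S$ and $w_i>0$ for $i\notin S$. Hence $v$ is supported in $S$ and $(A+N)v=Ae$. The matrix $B=A+N=\omega^{-1}I+L_{SS}$ has positive determinant, and one step of (6) is

$$e\ \mapsto\ (I-\Lambda B^{-1}A)\,e. \tag{14}$$

For fixed $\Lambda$, either estimate keeps the iterates in this neighbourhood of $z^*$ if they start close enough. By homogeneity, that estimate then holds for the linear recursion (14) from every starting vector. So the powers of $I-\Lambda B^{-1}A$ converge to a projection $Z$.

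If $\det A<0$, then $\Lambda B^{-1}A$ has a negative real eigenvalue, which is incompatible with this convergence. Since $S$ is arbitrary, $M$ is a $P_0$-matrix.

The range of $Z$ is $X=\ker A$. The range of $Z^T$ is the left null space of $\Lambda B^{-1}A$, which is $\Lambda^{-1}Y$ with

$$Y=B^T\ker A^T=N^T\ker A^T.$$

The matrix $N^T$ is nonsingular and lower triangular, and $T$ comes last. So $Y$ contains a nonzero vector supported in $T$ exactly when $\ker A^T$ does. Estimate (12) bounds $Z$ uniformly over all $\varepsilon$-graded $\Lambda$. Estimate (13) does the same for $Z'=\Lambda^{-1}Z\Lambda$.

Fix an $\varepsilon$-graded matrix of damping factors, and multiply every $\lambda_i$ with $i\notin T$ by $s$, where $s\to0$. The matrix remains $\varepsilon$-graded. Let $V$ be a fixed subspace of $R^S$ containing no nonzero vector supported in $T$. On $V$ the coordinates in $T$ are bounded by a constant times those in $S\setminus T$. Therefore

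$$\|y_T\|_2=O(s)\,\|y\|_2\qquad\text{uniformly for }y\in\Lambda^{-1}V. \tag{15}$$

Assume (12). Suppose that $X$ contains a unit vector $d$ supported in $T$ and that $Y$ contains none. The vector $y=Z^Td$ is bounded and lies in $\Lambda^{-1}Y$. So $d^Ty\to0$ by (15). But $d^Ty=(Zd)^Td=1$, a contradiction. Thus $M^T$ satisfies the hypothesis of Lemma 6, and $M$ is row sufficient.

Assume (13). Suppose that $Y$ contains a unit vector $d$ supported in $T$ and that $X$ contains none. The vector $y=Z'd$ is bounded and lies in $\Lambda^{-1}X$. So again $d^Ty\to0$. But $(Z')^T=\Lambda Z^T\Lambda^{-1}$ fixes $Y$, which gives $d^Ty=1$. Thus $M$ satisfies the hypothesis of Lemma 6, and $M$ is column sufficient.

The last assertion of the theorem follows from Theorem 1, because reordering preserves sufficiency. ///

## 5. SPECIFIC ALGORITHMS AND CONVERGENCE RESULTS

For a positive semidefinite matrix we have $\kappa=0$, and (7) becomes $2\omega\|D+U\|_2<1$. This covers linear and convex quadratic programs, with an asymptotic convergence factor that is independent of $q$. For a P-matrix every $q$ is feasible, and Theorem 1 gives convergence to the unique solution.

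Two examples show the roles of the damping and of the grading. First take

$$M=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\-1\end{pmatrix},$$

whose only solution is $(1,1)^T$. With step sizes $e_1,e_2>0$, the linearization of projected SOR at this point has determinant 1. That of projected Jacobi has determinant $1+e_1e_2$, and damping Jacobi only rescales the $e_i$. So these methods are not asymptotically stable for any step sizes, however they are graded.

Next take

$$M=\begin{pmatrix}1&3&0&-1\\0&1&3&0\\3&0&1&0\\1&0&0&0\end{pmatrix}.$$

Its leading $3\times3$ block $A$ is a P-matrix, so $A\in P_*(\kappa)$ for some $\kappa$. The inequality $\phi(t-s)+\phi(s)\ge\phi(t)$, with $s=y_1y_4$, shows that $M\in P_*(\kappa)$ too. The matrix $M$ is irreducible and is not a P-matrix. No positive diagonal scaling makes it positive semidefinite, because $A$ has two eigenvalues with real part $-\frac12$. For the same reason, (14) is unstable on $S=\{1,2,3\}$ when $\omega$ is small and the damping factors are equal. Theorem 1 applies with graded factors.

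The parameters of Theorem 1 depend on $\kappa$ and $c$, which may be hard to compute. They can be replaced by a fixed schedule.

**Algorithm 2:** For $r=1,2,\dots$, continue from the current point with $2^{r^3}/\lambda_1$ steps of (6), using

$$\omega=2^{-r},\qquad\lambda_i=2^{-(n+1-i)r^2}.$$

**Theorem 3:** For every sufficient $M$, every feasible $q$ and every $z^0\ge0$, the iterates of Algorithm 2 converge to a solution of (1).

*Proof:* We first bound $c$ as $\omega\to0$. The extreme rays in Lemma 3 have generators whose coordinates are, up to sign, minors of a matrix with entries affine in $1/\omega$. Each limit in Lemma 4 is a ratio of coefficients of two polynomials in $\delta$, and these coefficients are polynomials in $1/\omega$. Hence $c_1$ and $c_2$ are bounded by moduli of ratios of polynomials in $1/\omega$, with nonvanishing denominators, taken from a finite list that depends only on $M$. It follows that $c$ grows at most like a power of $1/\omega$.

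For all large $r$, therefore, condition (7) holds in stage $r$, and $2^{-r^2}\le\beta^{-2}$. So Theorem 1 applies in that stage, with $C\le2^{ar}$ for some constant $a$.

Let $d_r$ be the distance to $\mathrm{SOL}(q)$ at the start of stage $r$. By (12), the path in that stage has length at most $2^{ar}d_r$. In particular $d_{r+1}\le(1+2^{ar})d_r$, and so $d_r\le2^{O(r^2)}$.

Each step has length at least $\lambda_1\|v\|$, and there are $2^{r^3}/\lambda_1$ steps. So some iterate of stage $r$ has

$$\|v\|\le2^{ar-r^3}d_r\le2^{-r^3+O(r^2)}.$$

Since $\|N\|=O(2^r)$, inequality (5) applies to this iterate for large $r$. It places the iterate within $2^{-r^3+O(r^2)}$ of $\mathrm{SOL}(q)$. Applying (12) to the rest of the stage gives $d_{r+1}\le2^{-r^3+O(r^2)}$.

Thus $\sum_r2^{ar}d_r<\infty$, and the whole path has finite length. Its limit lies in the closed set $\mathrm{SOL}(q)$, because $d_r\to0$. ///

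These results settle convergence but say little about efficiency, since $\lambda_1$ is exponentially small in $n$ even when $c$ is moderate. Also, Theorem 2 concerns the uniform estimates and not convergence alone. We do not know whether row sufficiency by itself implies (12), or column sufficiency by itself implies (13). A positive answer to the first question would extend the method to all row sufficient matrices, which the principal pivoting method also processes [4].
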